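# How Many Fare Rules Does Dynamic Pricing Need? The Price of Interpretability with Limited Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers of perishable inventory often have to express their pricing policy as a small decision tree. We determine what this costs in the standard network revenue management model with $T$ periods and $d$ scarce resources. The best tree with $N$ leaves that splits on time and inventory has regret $\Theta(\sqrt T/N+\log T)$, for every $N$ and every fixed $d$. If a split may instead compare inventory with a linear booking curve, the optimal regret is $T^{1/(2\lceil N/d\rceil)}$ up to logarithms, and no policy with $N$ price vectors does better. For one resource and fixed $N\ge2$, the exact order is $T^{1/(2N)}(\log T)^{1-3/(2N)}$. Finally, we show that exact distillation of a near-optimal teacher can miss these gains entirely: with as many as $T^{1/9}$ leaves, the student still has regret $\Omega(\sqrt T)$, like a single fixed price.

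## 1 Introduction

Many firms can deploy a pricing policy only after it has been written as a short list of rules. Biggs, Sun and Ettl (2021) produce such rules by distilling a black-box demand model, the *teacher*, into a revenue-maximizing decision tree, the *student*. In their airline application the rules must be filed in advance, their number is capped, and the features include the time to departure and the remaining inventory.

Their regret bound treats the features as given. Inventory, however, is the result of earlier prices. A tree that splits on inventory is a feedback controller, and its revenue depends on how well it steers sales over the whole season. This raises a question that a static analysis cannot answer: how much revenue must be lost when a dynamic pricing policy has only $N$ rules?

The two extremes are well understood. One fixed price loses order $\sqrt T$ over $T$ periods (Gallego and van Ryzin, 1994, 1997). Unrestricted pricing loses order $\log T$ (Jasin, 2014; Wang and Wang, 2022). We determine the range in between. With one resource, the optimal regret has the following order.

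| Number of leaves | Splits on time or inventory | Splits on booking curves |
|---|---|---|
| $1$ | $\sqrt T$ | $\sqrt T$ |
| $2$ | $\sqrt T$ | $(T\log T)^{1/4}$ |
| $3$ | $\sqrt T$ | $T^{1/6}(\log T)^{1/2}$ |
| $N$ | $\sqrt T/N+\log T$ | $T^{1/(2N)}$ up to logarithms |

We make three contributions. First, we find the optimal regret of axis-aligned trees of every size, on a network of resources. Second, we find the optimal regret of arbitrary policies with $N$ price vectors, and attain it with a list of $N$ booking-curve rules. Third, we prove that the distillation objective can select a tree that improves on a fixed price by at most a constant factor.

## 2 Related literature

Prescriptive trees have been developed by Kallus (2017), Biggs et al. (2021) and Amram et al. (2022), and applied under airline filing rules by Drissi et al. (2026). For $D$ exogenous features and Lipschitz revenue, Biggs et al. bound the approximation error at depth $k$ by order $2^{-k/D}$. Jin and Li (2026) quantify the cost of a short price list in static price discrimination. There the loss comes from pooling different customers. Here it comes from coarse feedback, and is present even when all customers look alike.

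In dynamic pricing, Jasin (2014) and Chen et al. (2016) obtain logarithmic regret while updating prices rarely or for few products. Their policies draw from a continuum of prices, so they do not limit the number of rules. We borrow their idea of correcting the fluid solution linearly, and Lemma 1 is a standard decomposition from this literature. Wang and Wang (2022) prove the logarithmic lower bound for one product. Feng and Gallego (1995) and Vera et al. (2021) study how to use a *given* finite menu. We optimize the menu and compare with unrestricted prices. We know of no earlier bound below $\sqrt T$ for a fixed number of prices in this comparison.

The closest results are the "power of two prices" theorems of Kim and Randhawa (2018) for queues and Balseiro et al. (2023) for reusable resources. In those steady-state models, with smooth demand, two prices give a cube-root loss, and further state-dependent prices do not improve the exponent. Over a finite season with one resource, we find that every additional price improves it.

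Our constructions echo the zooming and logarithmic quantizers of control theory (Brockett and Liberzon, 2000; Elia and Mitter, 2001). The danger of imitating a teacher on its own trajectories is well known (Ross et al., 2011), including for trees (Bastani et al., 2018; Vos and Verwer, 2023). Theorem 3 quantifies it for pricing.

## 3 Methodology

### 3.1 Problem formulation

A seller has $d$ resources and $q$ products. Product $j$ uses the resources marked in column $j$ of a matrix $A\in\{0,1\}^{d\times q}$ of rank $d$. Periods are counted down, $t=T,\dots,1$. The inventory at the start of period $t$ is $I_t$, with $I_T=\rho T$ an integer vector, and $I_0$ is what is left at the end.

In each period the seller posts a price vector, and one customer buys at most one product. We identify a price vector with its purchase probabilities $\lambda\in\Lambda\subseteq\{\lambda\ge0:\sum_j\lambda_j\le1\}$, where $0\in\Lambda$. The expected revenue $r(\lambda)$ is known, bounded and nonnegative. Personalized prices for finitely many customer segments are covered by counting each (segment, product) pair as a product. We write $|\cdot|$ for the Euclidean norm.

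**Assumption 1.** There are an interior point $\lambda^*$ of $\Lambda$ with $A\lambda^*=\rho$, a vector $\theta\in(0,\infty)^d$, and constants $c,C>0$ such that
$$c|\lambda-\lambda^*|^2\le \Delta(\lambda):=r(\lambda^*)+\theta\cdot A(\lambda-\lambda^*)-r(\lambda)\le C|\lambda-\lambda^*|^2\qquad\forall\lambda\in\Lambda .$$

This is the usual nondegeneracy condition. It holds for concave $r$ on a convex $\Lambda$ when the fluid problem $\max\{r(\lambda):A\lambda\le\rho\}$ has an interior solution with positive bid prices and a negative definite Hessian. Linear and multinomial logit demand with scarce resources are standard examples.

The regret of a policy is measured against the fluid bound:
$$\mathrm{Reg}=T\,r(\lambda^*)-\mathbb E\sum_{t=1}^T r(\lambda_t).$$
We consider its infimum over three classes of policies, all of which may be tuned to $T$.

- $\mathcal R^{\rm axis}_N$: binary trees with at most $N$ leaves, one price vector per leaf, and splits of the form $t\le h$ or $I_{t,i}\le h$.
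- $\mathcal R^{\rm curve}_N$: the same, but also allowing *booking-curve* splits $I_{t,i}\le h+h't$.
- $\mathcal R^{\rm menu}_N$: all policies, possibly randomized and history dependent, that choose from a fixed menu of $N$ price vectors.

Thus $\mathcal R^{\rm menu}_N\le\mathcal R^{\rm curve}_N\le\mathcal R^{\rm axis}_N$. Once a resource is exhausted, the products that use it cannot be sold. Our lower bounds allow any feasible behavior after the first stock-out, and our upper bounds count no revenue after it.

Throughout, $T$ is sufficiently large. The constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $(A,\rho,\Lambda,r)$.

### 3.2 Approximation guarantees

**Theorem 1.** *Under Assumption 1, for every $N\ge1$,*
$$c\left(\frac{\sqrt T}{N}+\log T\right)\le\mathcal R^{\rm axis}_N\le C\left(\frac{\sqrt T}{N}+\log T\right).$$
*The upper bound is attained by a tree of depth at most $\log_2N$.*

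All proofs are in the supplementary material. The optimal unrestricted policy has regret $\Theta(\log T)$, so the revenue given up by using a tree is $\Theta(\sqrt T/N)$ whenever $N\le c\sqrt T/\log T$. At depth $k$ the regret is $\Theta(2^{-k}\sqrt T+\log T)$, with no dimension in the exponent. The lower bound also holds for any fare table with $N$ inventory thresholds, even if its prices change in every period.

To see where the rate comes from, take two sales histories that differ by $\sqrt T$ units. They lie on opposite sides of a given inventory threshold for about $\sqrt T$ periods, so the tree can tell them apart for about $N\sqrt T$ periods. Closing the gap in that time takes price differences of order $1/N$, and these cost $N\sqrt T\cdot N^{-2}$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) For every $N\ge1$, with $n=\lceil N/d\rceil$,*
$$c\,T^{1/(2n)}\le\mathcal R^{\rm menu}_N\le\mathcal R^{\rm curve}_N\le C\,n\,T^{1/(2n)}\log T .$$

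*(b) If $N=md+1$ for a fixed integer $m\ge1$, then both $\mathcal R^{\rm menu}_N$ and $\mathcal R^{\rm curve}_N$ are*
$$\Theta\!\left(T^{\frac1{2m+2}}(\log T)^{\frac{2m-1}{2m+2}}\right),$$
*with constants that may also depend on $m$.*

For one resource, part (b) covers every fixed $N\ge2$. Together the theorems show that the form of the splits matters far more than their number. Polylogarithmic regret takes $\sqrt T/\mathrm{polylog}\,T$ axis-aligned rules, but only $\Theta(\log T/\log\log T)$ booking-curve rules.

### 3.3 Algorithms for constructing the trees

Let $z_t=I_t-\rho t$ be the surplus over the fluid plan, and let $u=A\lambda-\rho$ be the excess consumption rate. Fix $\delta_0\le\min_i\rho_i/2$, with $1/\delta_0$ an integer, so small that
$$\lambda(u)=\lambda^*+A^\top(AA^\top)^{-1}u\in\Lambda\quad\text{whenever }\|u\|_\infty\le\delta_0 .$$
We describe each leaf by its value of $u$, and write $e_i$ for the coordinate vectors.

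**The sweep tree.** This tree treats one resource at a time and pushes its surplus into successively narrower bands.

A *slice* with parameters $(i,w,\delta)$ is a block of periods $t'-w<t\le t'$ in which
$$u=\begin{cases}\ \ \delta e_i&\text{if } I_{t,i}>\rho_it'+w,\\ -\delta e_i&\text{if } I_{t,i}<\rho_i(t'-w)-w,\\ \ \ 0&\text{otherwise.}\end{cases}$$
A *pulse* consists of $4/\delta$ consecutive slices with the same parameters.

*Epoch* $j$ is the set of periods $4^j<t\le4^{j+1}$. Let $J$ be the largest integer with $4^{J+1}\le T$, and let $\eta>0$ be a small constant. An epoch $j\le J$ is *used* if
$$\eta\min\{2^j,\,2^{(j-J)/2}N\}\ge4 .$$
In that case let $\nu_j$ be the largest power of four not exceeding the left side. For each resource $i$ in turn, the epoch runs a *sweep*, which is the sequence of pulses
$$(i,\ 2^{j+k},\ \delta_04^k/\nu_j),\qquad k=\log_4\nu_j,\dots,1,0 .$$
In all other periods $u=0$.

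**The markdown ladder.** This tree starts from prices that are slightly too high, so that only markdowns are needed. A markdown of size $a$ clears a surplus $s$ at a cost of about $as$, and leaves an error of about $1/a$ for the next markdown.

Let $L=8\log T$ and $b=\sqrt{L/T}$. Choose $a_1,\dots,a_m$ with
$$a_1\ge2db,\qquad a_{j+1}\ge2a_j,\qquad a_m\le\delta_0. \tag{1}$$
Put $\beta_j=a_j/(2d)$. Set safety margins $\mu_j=L/\beta_j$ for $j<m$, and $\mu_m=0$. Rule $(j,i)$ reads
$$\text{if }\ I_{t,i}>\mu_j+(\rho_i-b+\beta_j)\,t,\quad\text{then }\ u=a_je_i-b\mathbf 1 .$$
The rules are checked in decreasing order of the level $j$, and the first one that applies is used. If none applies, $u=-b\mathbf 1$. This is a tree with $md+1$ leaves.

## 4 Single-leg pricing case study

We now ask whether distillation finds a good tree, in an example that can be analyzed exactly. There is one product and one resource, with $\rho=1/2$, and valuations are uniform on $[1,2]$. Then $\Lambda=[0,1]$, $r(\lambda)=2\lambda-\lambda^2$, $\theta=1$ and $\Delta(\lambda)=(\lambda-1/2)^2$.

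The teacher re-solves the fluid problem in every period, so it sells at rate $Y_t=I_t/t$. Its sale periods form a uniformly random subset of size $T/2$. It therefore sells out, and its regret is $\sum_t\mathrm{Var}(Y_t)\le(1+\log T)/4$.

As in Biggs et al. (2021), the student maximizes the teacher's score over recorded feature vectors. Immediate revenue ignores scarcity, so we subtract the teacher's bid price $r'(Y_t)$ for each unit sold. The score becomes $r(\lambda)-\lambda r'(Y_t)=Y_t^2-(\lambda-Y_t)^2$. Given unlimited data from the teacher's own trajectories, the student $\tau$ thus minimizes
$$F(\tau)=\sum_{t=1}^T\mathbb E_{\rm teacher}\big[(\tau(t,I_t)-Y_t)^2\,\mathbb 1\{I_t\ge1\}\big].$$

**Theorem 3.** *Let $N\le T^{1/9}$. Every minimizer of $F$ among axis-aligned trees with at most $N$ leaves has $F\le(1+\log T)/4$, but has regret at least $c\sqrt T$ when deployed.*

The teacher reports a logarithmic loss, while the true loss exceeds that of the best $N$-leaf tree by a factor of order at least $N$. No greedy search or estimation error is involved. The objective places all but four splits in the final $\sqrt T$ periods or units of stock, where they come too late to correct the student's own inventory.

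## 5 Conclusion

We determined the order of the revenue lost by limiting a dynamic pricing policy to $N$ rules. Ordinary trees divide the loss of a fixed price by $N$, down to a logarithmic floor. Booking-curve rules take its $\lceil N/d\rceil$-th root, and no other use of $N$ price vectors improves that exponent. Neither gain is guaranteed by imitating a good policy. The results assume known, stationary and nondegenerate demand, and we have not optimized the dependence of the constants on the network.

# Supplementary Material

## A Preliminaries

Let $u_t=A\lambda_t-\rho$ and $\xi_t=I_t-I_{t-1}-A\lambda_t$. Then
$$z_{t-1}=z_t-u_t-\xi_t,\qquad z_T=0,\qquad z_0=I_0 .$$
Words such as "first" and "last" refer to the order of selling, and the past of period $t$ includes $\lambda_t$. The $\xi_t$ are martingale differences with coordinates in $[-1,1]$.

Fix a block of $\ell$ periods, and let $\Xi$ be the largest absolute sum of one coordinate of $\xi$ over a subinterval of the block. The maximal Azuma inequality gives
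$$\mathbb P(\Xi>y)\le2e^{-y^2/(8\ell)},\qquad \mathbb E\,\Xi^p\le C\ell^{p/2}\quad(1\le p\le4). \tag{2}$$

**Lemma 1.** *(a) Every policy satisfies $\mathbb E\sum_t|\lambda_t-\lambda^*|^2+\mathbb E\sum_t|u_t|^2+\mathbb E|z_0|\le C\,\mathrm{Reg}$.*

*(b) Consider a rule that posts $\lambda(u_t)$ with $\|u_t\|_\infty\le\delta_0$. Its* free process *ignores stock-outs and lets inventory become negative. The policy that follows the rule until the first stock-out satisfies*
$$\mathrm{Reg}\le C\,\mathbb E_{\rm free}\Big[\sum_t|u_t|^2+|z_0|\Big].$$

*Proof.* Since $\mathbb E\sum_tu_t=-\mathbb Ez_0$, both real and free processes satisfy
$$Tr(\lambda^*)-\mathbb E\sum_tr(\lambda_t)=\mathbb E\sum_t\Delta(\lambda_t)+\theta\cdot\mathbb Ez_0 .$$
For a real policy $z_0\ge0$, which gives (a).

For (b), let $D_i$ count the periods of the free process that start with $I_{t,i}\le0$. Exactly $\max(-z_{0,i},0)$ units of resource $i$ are consumed in these periods, at rate at least $\rho_i/2$. Hence $\mathbb ED_i\le C\,\mathbb E|z_0|$. The real policy forgoes at most $(\sup r)\sum_i\mathbb ED_i$ of the free revenue. ∎

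Call a period *regular* if $|\lambda_t-\lambda^*|\le c_0$. Take $c_0$ so small that in a regular period $(A\lambda_t)_i\ge\rho_i/2$ for all $i$, and each product and the no-purchase outcome have probability bounded away from zero.

As $A$ has rank $d$, there is then $v\in(0,1]$ such that $e\cdot\xi_t$ has conditional variance at least $v$, for every unit vector $e$ and every regular period. Periods after a stock-out are irregular. By Lemma 1(a),
$$\mathbb E\,\#\{\text{irregular periods}\}\le C\,\mathrm{Reg}. \tag{3}$$

The next bound is due to Wang and Wang (2022) for one product. We include a short proof for networks.

**Lemma 2.** *Every policy has $\mathrm{Reg}\ge c\log T$.*

*Proof.* Keep only the first coordinates of $z,u,\xi$. Let $t_0=\lceil\sqrt T\rceil$ and $G_t=\sum_{s>\max(t,t_0)}\xi_s/s$. Multiply $z_0=-\sum_t(u_t+\xi_t)$ by $G_0$ and take expectations:
$$\sum_{t>t_0}\frac{\mathbb E\xi_t^2}{t}=-\sum_t\mathbb E[u_tG_t]-\mathbb E[z_0G_0].$$
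By (3), the left side is at least $c\log T-C\,\mathrm{Reg}$. Since $\mathbb EG_t^2\le1/t$, the sum on the right is at most $C\sqrt{\mathrm{Reg}\cdot\log T}$ in absolute value. Since $|z_0|\le T$ and $\mathbb P(|G_0|>1)\le2e^{-t_0/2}$, the last term is at most $C\,\mathrm{Reg}+o(1)$ in absolute value. The claim follows. ∎

## B Proof of Theorem 1

### B.1 Lower bound

A tree with $N$ leaves has $N-1$ splits, so it suffices to combine Lemma 2 with the following lemma.

**Lemma 3.** *Suppose that, until the first stock-out, $\lambda_t$ is a function of $t$ and of the outcomes of a fixed list of tests $I_{t,i}\le h$. If at most $M$ of the tests have $h>\sqrt T$, then $\mathrm{Reg}\ge c\sqrt T/(M+1)$.*

*Proof.* Suppose $\mathrm{Reg}\le\varepsilon\sqrt T/(M+1)$, where $\varepsilon\le1$ will be a small constant. No other constant below depends on $\varepsilon$. Run two independent copies of the policy and mark the second with primes. With $S_t=\sum_{s>t}(\xi_s-\xi_s')$,
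$$I_t-I_t'=-S_t-\sum_{s>t}(u_s-u_s'). \tag{4}$$

By (2) and (3), $\mathbb E|S_0|^2\ge vT/2$ and $\mathbb E|S_0|^4\le CT^2$. The Paley–Zygmund and Doob inequalities give constants $\gamma\in(0,1/3)$ and $K\ge2$ such that, with $w=K\sqrt T$,
$$\mathbb P(|S_0|\ge2\gamma\sqrt T)\ge3\gamma,\qquad\mathbb P(\max_t|S_t|>w/2)\le\gamma .$$

Call period $t$ *exposed* if $I_{t,i}\le2w$ for some $i$, or if $|I_{t,i}-h|\le w$ for one of the tests with $h>\sqrt T$. Suppose $t$ is not exposed and $|I_t-I_t'|\le w$. Then neither copy has stocked out and all tests agree, so $u_t=u_t'$.

Each of the at most $M+d$ conditions for exposure involves at most $2w+1$ values of some $I_{t,i}$. While it holds, resource $i$ is therefore consumed at most $2w+1$ times. In a regular period that resource is consumed with probability at least $\rho_i/2$. With (3), the expected number of exposed periods is at most $C(M+1)\sqrt T$.

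Let $H$ be the sum of $|u_t-u_t'|$ over exposed periods. By Cauchy–Schwarz and Lemma 1(a),
$$\mathbb EH\le C\big((M+1)\sqrt T\cdot\mathrm{Reg}\big)^{1/2}\le C\sqrt{\varepsilon T}.$$
For small $\varepsilon$, this gives $\mathbb P(H>\gamma\sqrt T)\le\gamma$. So with probability at least $\gamma$,
$$|S_0|\ge2\gamma\sqrt T,\qquad\max_t|S_t|\le w/2,\qquad H\le\gamma\sqrt T .$$

On this event, induction using (4) shows that $|I_t-I_t'|\le w/2+H\le w$ for all $t$, and that the controls differ only in exposed periods. Hence $|I_0-I_0'|\ge|S_0|-H\ge\gamma\sqrt T$. It follows that $2\,\mathbb E|z_0|\ge\gamma^2\sqrt T$, which contradicts Lemma 1(a) for small $\varepsilon$. ∎

### B.2 Upper bound

We analyze the sweep tree through Lemma 1(b). If no epoch is used, then $N<4/\eta$, and $u\equiv0$ has regret $O(\sqrt T)$, as required. Otherwise the used epochs are $j_0,\dots,J$ for some $j_0\ge1$. Since epoch $j_0-1$ is not used,
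$$2^{j_0}\le C(1+\sqrt T/N^2). \tag{5}$$

**Size.** A sweep in epoch $j$ has at most $6\nu_j/\delta_0$ slices. It lasts at most $8\nu_j2^j/\delta_0\le8\eta4^j/\delta_0$ periods, so all $d$ sweeps fit in the epoch when $\eta$ is small.

The total number of slices is $s\le C\eta N$, with $C$ independent of $\eta$. They cut the horizon into at most $3s$ intervals. A balanced search on $t$, followed by two inventory tests, has depth at most $\log_2(24s)$. This is at most $\log_2N$ for small $\eta$, which we now fix.

**Two pathwise facts.** Fix a resource $i$ and write $x=z_{\cdot,i}$. Only the sweeps for $i$ give $x$ a drift. In a slice of width $w\ge1$, the control is off if $|x|\le w$ and on if $|x|>2w$. When on, it moves $x$ toward zero by $\delta\le1$.

For $0\le j\le J+1$, let $\Xi_j$ be the variable in (2) for coordinate $i$ and epoch $j$, with epoch $J+1$ truncated at $T$.

(A) *Over any stretch of epoch $j$, $|x|$ increases by at most $\Xi_j$.* By symmetry, suppose the final value is positive. If every period of the stretch starts with $x>0$, the controls only decrease $x$. Otherwise take the last period that starts with $x\le0$. Its control leaves $x\le0$, and later controls only decrease $x$, so the final value is at most $\Xi_j$.

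(B) *A pulse of width $w$ that starts with $|x|\le6w$ ends with $|x|\le2w+\Xi_j$.* Again suppose the final value is positive. If every period starts with $x>2w$, the controls total $4w$. Otherwise argue as in (A) from the last period that starts with $x\le2w$.

**Calm epochs.** Put $\nu_{J+1}=\nu_J$ and $W_j=2^j\sqrt{\nu_j}$. In a used epoch, $W_j$ is the width of the first pulse of a sweep. We have $W_j\ge2^{j+1}$ and $2W_j\le W_{j+1}\le4W_j$.

Call an epoch $j\in[j_0,J+1]$ *calm* if $\Xi_j\le W_j/16$. By (2), this fails with probability at most $2e^{-c\nu_j}$. We claim that if epochs $J+1,\dots,j$ are calm, then
$$|x|\le3\cdot2^j+7\,\Xi_j\quad\text{at the end of epoch }j. \tag{6}$$

For $j=J+1$ this follows from (A). For the inductive step, (A) shows that the sweep for $i$ in epoch $j$ starts with
$$|x|\le3\cdot2^{j+1}+7\,\Xi_{j+1}+\Xi_j\le6W_j .$$
By (B), each successive pulse of width $w\ge\Xi_j$ ends with $|x|\le3w$, which is the starting condition for the next pulse. The last such pulse has $w\le\max(2^j,2\Xi_j)$. One more use of (A) gives (6).

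**Cost.** Suppose all epochs before a used epoch $j$ are calm. Throughout epoch $j$ we then have $|x|\le X_j:=6\cdot2^j+7\Xi_{j+1}+\Xi_j$.

A pulse of width $w$ adds nothing to $\sum_t|u_t|^2$ unless $w<X_j$. It never adds more than $4w\delta=4\delta_0w^3/(4^j\nu_j)$. The sweep therefore adds at most $CX_j^3/(4^j\nu_j)$, which has expectation at most $C2^j/\nu_j$.

If epochs $J+1,\dots,j_0$ are all calm, then (6) and (A) give $|z_{0,i}|\le3\cdot2^{j_0}+7\sum_{j\le j_0}\Xi_j+1$. This has expectation at most $C2^{j_0}$.

Suppose instead that $j$ is the first epoch that is not calm. The sweeps for $i$ from then on add at most $CW_j$ to $\sum_t|u_t|^2$. Also $|z_{0,i}|\le6W_j+\sum_{j'\le j}\Xi_{j'}+1$. By Cauchy–Schwarz, this event contributes at most $CW_je^{-c\nu_j}\le C2^j/\nu_j$ in expectation.

Summing over resources and epochs, and using (5),
$$\mathrm{Reg}\le C2^{j_0}+C\sum_{j=j_0}^{J}\frac{2^j}{\nu_j}\le C2^{j_0}+C\sum_{j=j_0}^J\Big(1+\frac{2^{(j+J)/2}}N\Big)\le C\Big(\frac{\sqrt T}N+\log T\Big).\qquad∎$$

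## C Proof of Theorem 2

### C.1 Upper bounds

If $n=1$, use a fixed price. Otherwise use the markdown ladder with $m=n-1$, which has $md+1\le N$ leaves. We work with its free process. No constant in this subsection depends on $m$.

Let $y_t=z_t+bt\mathbf 1$, so that $y_T=\sqrt{LT}\,\mathbf 1$ and $y_0=z_0$. Rule $(j,i)$ applies when $y_{t,i}>\mu_j+\beta_jt$. If that rule is used, $y_{t-1}=y_t-a_je_i-\xi_t$. If no rule applies, $y_{t-1}=y_t-\xi_t$.

Let $\omega_t(\ell)$ be the largest absolute sum of any coordinate of $\xi$ over a subinterval of $(t,\min(t+\ell,T)]$. Define
$$\Omega_{t,j}=\sup_{\ell\ge0}\big(2\omega_t(\ell)-\beta_j\ell\big)\ge0 .$$
Let $\mathcal G$ be the event that $\omega_t(\ell)\le\sqrt{L\ell}$ for all $t$ and $\ell$. On $\mathcal G$ we have $\Omega_{t,j}\le L/\beta_j$. By Azuma's inequality and a union bound, $\mathbb P(\mathcal G^c)\le2d/T^2$, so $\mathcal G^c$ contributes $O(1)$ to the bound in Lemma 1(b).

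We also need a bound without the logarithm. With $\ell_k=2^k\lceil\beta_m^{-2}\rceil$, inequality (2) gives
$$\mathbb E\,\Omega_{0,m}\le2\,\mathbb E\omega_0(\ell_0)+\sum_{k\ge0}\mathbb E\big(2\omega_0(\ell_{k+1})-\beta_m\ell_k\big)_+\le\frac C{\beta_m}+\sum_{k\ge0}\frac{C\ell_k^2}{(\beta_m\ell_k)^3}\le\frac C{a_m}. \tag{7}$$
The middle step uses $(X-x)_+\le X^4/x^3$.

**The surplus stays near or below every curve.** We claim that for all $t,i,j$,
$$y_{t,i}\le\beta_jt+4\mu_j+2\Omega_{t,j}+6. \tag{8}$$

Put $Q_{s,i}=y_{s,i}-\mu_j-\beta_js$. By (1), $Q_T\le0$ coordinatewise. If $Q_t\le0$ there is nothing to prove. Otherwise let $\ell\ge1$ be minimal with $Q_{t+\ell}\le0$, and write $\omega=\omega_t(\ell)$.

In each period $s=t+\ell-1,\dots,t+1$, a rule of level at least $j$ is used. It marks down some resource $i$ by at least $a_j$, and that resource has $y_{s,i}>\beta_js$, that is, $Q_{s,i}>-\mu_j$.

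Let $k_i$ count the periods among these in which $i$ is marked down. Evaluating $Q_{s,i}$ at the last of them gives
$$a_j(k_i-1)\le\mu_j+\beta_j\ell+\omega ,$$
and this is trivial if $k_i=0$. Sum over $i$, using $\sum_ik_i=\ell-1$ and $a_j=2d\beta_j\le1$. The result is $\beta_j\ell\le\mu_j+\omega+2$.

Since $2\omega\le\Omega_{t,j}+\beta_j\ell$, we get $\beta_j\ell\le2\mu_j+\Omega_{t,j}+4$ and $\omega\le\mu_j+\Omega_{t,j}+2$. As $Q_{t,i}\le\beta_j\ell+\omega$, this proves (8).

**Terminal surplus.** Work on $\mathcal G$. If resource $i$ is never marked down, then $y_{0,i}\ge0$. If it is last marked down in period $s$, at level $j$, then
$$y_{0,i}\ge\mu_j+\beta_js-1-\omega_0(s)\ge\mu_j-1-\Omega_{0,j}.$$
For $j<m$ the right side is at least $-1$, and for $j=m$ it equals $-1-\Omega_{0,m}$. Together with (8) at level $m$, this gives $|z_{0,i}|\le2\Omega_{0,m}+6$.

**Cost of the markdowns.** A period that uses level $j$ has $|u_t|^2\le2db^2+2a_j^2$, and a period without a markdown has $|u_t|^2=db^2$. The terms in $b$ sum to $O(L)$, and $L\le a_1\sqrt{LT}$ by (1).

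The total markdown of resource $i$ equals $y_{T,i}-y_{0,i}-\sum_t\xi_{t,i}$. On $\mathcal G$ this is at most $2\sqrt{LT}+1+\Omega_{0,m}$. By (7), level 1 therefore costs at most $Ca_1\sqrt{LT}$ in expectation.

By (8), on $\mathcal G$ level $j+1$ is used only when $\beta_{j+1}t\le\beta_jt+CL/\beta_j$. This forces $t\le CL/(a_ja_{j+1})$, so that level costs at most $CLa_{j+1}/a_j$.

Lemma 1(b) and (7) now give
$$\mathrm{Reg}\le C\Big(a_1\sqrt{LT}+L\sum_{j<m}\frac{a_{j+1}}{a_j}+\frac1{a_m}\Big).$$

Define $R$ by $R^n=\sqrt T\,L^{m-1/2}$, and take $a_1=R/\sqrt{LT}$ and $a_{j+1}=a_jR/L$. Then $a_m=1/R$, and $\mathrm{Reg}\le CnR$. Conditions (1) hold whenever $R/L=(T/L^3)^{1/(2n)}\ge2d$.

This proves the upper bound in (b), and in (a) for $n\le n^*:=\lfloor\log(T/L^3)/(2\log(2d))\rfloor$. For larger $n$, use the ladder for $n^*$, whose regret is at most $Cn^*L\le CnL$. ∎

### C.2 Lower bounds

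List the menu's values of $A\lambda-\rho$ as $u^1,\dots,u^N$, in order of nondecreasing norm. Let $g_k=|u^k|\le\sqrt d$ for $k\le N$, and $g_k=\sqrt d$ for $k>N$. The next lemma shows that this sequence cannot grow quickly unless the regret is large.

**Lemma 4.** *There is a constant $c_1>0$ with the following property. Let $1\le k\le N$, $1\le\ell\le T$ and $\sqrt\ell\le x\le c_1\ell$. If $k=1$ or $2\ell g_k\le x$, then*
$$\mathrm{Reg}\ge c\,x\,\min\big\{g_{k+d},\ g_{k+d+1}\,e^{-Cx^2/\ell}\big\}.$$

*Proof.* We may assume $g_{k+d}>0$. Choose a unit vector $e$ orthogonal to the at most $d-1$ differences $u^i-u^k$ with $k<i<k+d$ and $i\le N$. Put $h=e\cdot u^k$. If $k+d\le N$, choose the sign of $e$ so that $e\cdot u^{k+d}\ge h$.

Consider only the last $\ell$ periods. Let $\zeta_t=e\cdot\xi_t$ in regular periods, and let $\zeta_t$ be an independent fair sign in irregular ones. These are martingale differences bounded by $B=\sqrt d$, with conditional variance at least $v$. Put $S=\sum_{t\le\ell}\zeta_t$.

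We first show that, conditionally on the history before these periods,
$$\mathbb P(S\ge4x)\ge\tfrac12e^{-Cx^2/\ell}. \tag{9}$$
Let $\phi=(4+2B)x/(v\ell)$, which is at most $1/(2B)$ for small $c_1$. Let $\mathbb Q$ have density $\prod_t(1+\phi\zeta_t)$.

Under $\mathbb Q$, each $\zeta_t$ has conditional mean at least $\phi v$. Chebyshev's inequality gives $\mathbb Q(S<4x)\le B^2\ell/(2Bx)^2\le1/4$. The density has second moment at most $(1+\phi^2B^2)^\ell\le e^{Cx^2/\ell}$, so Cauchy–Schwarz gives (9).

Now define three quantities.

- $X=e\cdot z_\ell-h\ell$.
- $P\ge0$ is the sum of $e\cdot u_t-h$ over the regular periods that use entry $k+d$.
- $H$ is the sum of $|z_0|$, a large constant times the number of irregular periods, and $2\sum|u_t|$ over the regular periods that use entries beyond $k+d$.

By Lemma 1(a) and (3),
$$\mathbb EP\le C\,\mathrm{Reg}/g_{k+d},\qquad\mathbb EH\le C\,\mathrm{Reg}/g_{k+d+1}.$$

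Entries $k,\dots,k+d-1$ have $e\cdot u-h=0$. Earlier entries, which exist only if $k>1$, have $|e\cdot u-h|\le2g_k\le x/\ell$. The identity $e\cdot z_0=X-\sum_{t\le\ell}(e\cdot u_t-h+e\cdot\xi_t)$ therefore yields
$$|X-S-P|\le x+H .$$

Suppose $\mathbb P(X\ge2x)\ge1/2$. Since $S$ has mean zero given $X$,
$$\mathbb E(P+H)\ge\mathbb E\big[(X-S-x)\mathbb 1\{X\ge2x\}\big]\ge x/2 ,$$
and so $\mathrm{Reg}\ge cxg_{k+d}$.

Otherwise, note that $H\ge S-X-x\ge x$ on the event $\{X<2x,\ S\ge4x\}$. By (9), $\mathbb EH\ge\frac x4e^{-Cx^2/\ell}$, which gives the other term of the minimum. ∎

**Part (a).** Let $\bar g_k=\max(g_k,T^{-1/2})$. Let $R$ now denote a sufficiently large constant multiple of $\mathrm{Reg}$. By Lemma 2, $\mathrm{Reg}\ge1$. We claim that
$$\bar g_{d+1}\le R/\sqrt T,\qquad\bar g_{k+d}\le R\,\bar g_k\quad(k\ge1). \tag{10}$$

The first inequality is Lemma 4 with $k=1$, $\ell=T$ and $x=\sqrt T$. The second is trivial if $\bar g_k$ exceeds a small constant. Otherwise it is Lemma 4 with $\ell=\lfloor\bar g_k^{-2}\rfloor$ and $x=2/\bar g_k$, for which $x^2/\ell\le8$.

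Since $nd+1>N$, iterating (10) gives $1\le\bar g_{nd+1}\le R^n/\sqrt T$. Hence $R\ge T^{1/(2n)}$.

**Part (b).** Here $N=md+1$, and $n=m+1$ is fixed. We may assume $R\le T^{1/(2n)}\log T$, since otherwise the bound already holds. Then $\Gamma:=\sqrt T/R^m\ge T^{1/(3n)}$.

For $1\le j\le m$, (10) and $md+2>N$ give
$$R^{-m}\le\bar g_{jd+1}\le R^j/\sqrt T,\qquad\bar g_{jd+2}\ge R^{j-m}.$$
As $R^{-m}>T^{-1/2}$, the bars can be dropped. Writing $\alpha_j=g_{jd+1}$, we obtain
$$\Gamma/\sqrt T\le\alpha_j\le1/\Gamma,\qquad g_{jd+2}\ge\Gamma\alpha_j. \tag{11}$$

Let $K=\kappa\log T$, where $\kappa>0$ is so small that $e^{8CK}\le T^{1/(3n)}$ for the constant $C$ of Lemma 4. We apply that lemma with the following parameters:

- $k=1$, $\ell=T$ and $x=\sqrt{KT}$;
- for each $1\le j<m$: $k=jd+1$, $\ell=\lfloor K/\alpha_j^2\rfloor$ and $x=2K/\alpha_j$.

In each case the first part of (11) ensures that the hypotheses hold and that $x^2/\ell\le8K$. The second part ensures that the minimum equals its first term. Together with (10) for $k=N$, this gives
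$$\mathrm{Reg}\ge c\,\alpha_1\sqrt{KT},\qquad\mathrm{Reg}\ge cK\frac{\alpha_{j+1}}{\alpha_j}\quad(1\le j<m),\qquad\mathrm{Reg}\ge\frac c{\alpha_m}.$$
Multiplying these $m+1$ inequalities yields $\mathrm{Reg}^{m+1}\ge c^{m+1}\sqrt T\,K^{m-1/2}$. ∎

## D Proof of Theorem 3

The constant tree $\tau\equiv1/2$ has $F\le\sum_t\mathrm{Var}(Y_t)$, which gives the bound on $F$. By Lemma 3, it remains to show that a minimizer has at most four splits with thresholds above $\sqrt T$.

All probabilities below refer to the teacher. Under the teacher, $I_t\le t$, and $I_t$ is hypergeometric with mean $t/2$.

**Step 1: four extra splits lower $F$ by at least $c/N$ for any tree with at most $N$ leaves.** Let $h=10N$ and $t_k=h^2+10kh$ for $k=1,\dots,N$. Consider the boxes
$$t_k\le t\le t_k+h,\qquad|I-t_k/2|\le2h .$$
Their projections on each axis are pairwise disjoint, so a split cuts at most one of them. Some box therefore lies within a single leaf.

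Suppose that leaf has rate at most $1/2$. On the part of the box with $I-t_k/2\in[h,2h]$, we have $I/t\ge1/2+1/(6h)$, because $t\le3h^2$.

At each time in the box, the teacher is in this part with probability at least a constant. Indeed $t^2=o(T)$, so $I_t$ is within $o(1)$ of $\mathrm{Bin}(t,1/2)$ in total variation. The part lies inside the binomial's support, and its width and its distance from $t/2$ are both of order $\sqrt t$.

Cut this part out with four splits and give it the rate $1/2+1/(6h)$. Then $F$ falls by at least $ch\cdot(6h)^{-2}\ge c/N$. If the leaf's rate exceeds $1/2$, use the part with $I-t_k/2\in[-2h,-h]$ and the rate $1/2-1/(6h)$.

**Step 2: resetting the rate to $1/2$ for all $t>\sqrt T$ raises $F$ by at most $CNT^{-1/4}\log^{3/2}T$.** Intersect a leaf of rate $\lambda$ with $\{t>\sqrt T,\ 1\le I\le T\}$. The result is a box with some inventory range $[h_1,h_2]$. Summing over the times in this box, put
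$$V=\sum_t\mathbb P(I_t\in[h_1,h_2]),\qquad U=\sum_t\mathbb E\big[(Y_t-\tfrac12)\mathbb 1\{I_t\in[h_1,h_2]\}\big].$$
We may assume $V>0$. On this box the reset raises $F$ by
$$2(\lambda-\tfrac12)U-(\lambda-\tfrac12)^2V\le\min\{|U|,\,U^2/V\}.$$

With $L=8\log T$, Hoeffding's inequality for sampling without replacement gives $\mathbb P(|I_t-t/2|>\sqrt{Lt})\le T^{-4}$. This has two consequences.

First, $|U|\le V\sqrt L\,T^{-1/4}+T^{-3}$.

Second, $|U|\le CL$. To see this, recall that $\mathbb EY_t=1/2$. Period $t$ thus contributes at most $T^{-4}$ to $|U|$ unless an endpoint $h'\in\{h_1,h_2\}$ is within $\sqrt{Lt}$ of $t/2$. For each endpoint there are $O(\sqrt{Lh'})$ such periods $t>\sqrt T$, and each contributes $O(\sqrt{L/h'})$.

Hence either $|U|\le2T^{-3}$, or $U^2/V\le2|U|\sqrt L\,T^{-1/4}\le CL^{3/2}T^{-1/4}$. Summing over the leaves completes the step.

**Step 3: exchange.** Suppose a minimizer has at least five splits with thresholds above $\sqrt T$. Every recorded state with $t\le\sqrt T$ also has $I_t\le\sqrt T$, so it takes the lower branch at each such split.

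Replace each such split by its lower subtree. This leaves at most $N-5$ leaves and changes no rate at those states. Add a root split that assigns rate $1/2$ to all $t>\sqrt T$, and then apply Step 1.

The new tree has at most $N$ leaves, and $F$ has changed by at most
$$CNT^{-1/4}\log^{3/2}T-c/N .$$
This is negative for $N\le T^{1/9}$ and large $T$, contradicting minimality. ∎
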